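# Piecewise linear fitting with the fewest convex pieces is hard to approximate within a polynomial factor from dimension three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem of fitting $N$ data points in $\mathbb R^d$, within a given tolerance, by a continuous piecewise linear (CPWL) function with the fewest convex pieces. The problem is polynomial for $d=1$, and its triangulated version has a logarithmic approximation for $d=2$. We show that in every fixed dimension $d\ge3$, and for every $\delta>0$, both versions are NP-hard to approximate within $N^{1/4-\delta}$. This holds even if the algorithm is allowed any fixed error while the optimum must interpolate. For data in general position and a positive tolerance, we obtain the factor $N^{1/(8d+4)-\delta}$. Conversely, in fixed dimension, the number of convex pieces can be approximated within $O(N^{d/(d+1)}\log N)$. If the pieces may be arbitrary compact sets, the factor drops to $1+2\ln N$.

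## 1 Introduction

A nonlinear relationship is commonly placed in a mixed-integer linear program (MILP) by replacing it with a CPWL function. The standard models describe the graph of this function as a union of polytopes, so their size grows with the number of convex pieces [VAN10]. One therefore wants a fit that meets the tolerance with as few pieces as possible.

For one-dimensional data, an optimal fit can be computed in polynomial time [HS91], and MILP formulations cover other error measures [RK20].

For two-dimensional data, Agarwal and Suri [AS98] compute in polynomial time a triangulated fit of size $O(K\log K)$, where $K$ is the optimum. A constant factor is achievable in quasi-polynomial time [BBV15].

Much less is known in higher dimensions. Kazda and Li [KL21] gave a MILP based on the difference-of-convex (DC) representation, and later a faster heuristic [KL24]. Ploussard, Li and Pavičević [PLP25] tighten this MILP, and present control over the number of pieces as a main reason for using it. Duguet, Ngueveu and Lamothe [DNL26] compute lower bounds for the related corridor fitting problem. They point out that the distance of the multivariate heuristics from the optimum had not been quantified.

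These works leave open whether any efficient method can guarantee a nearly minimal number of pieces in general dimensions, as is possible in the plane. NP-hardness of the exact problem would not answer this. We show that the answer is negative unless P = NP. To our knowledge, no polynomial inapproximability was known for this problem in any fixed dimension.

The paper makes three contributions.

- First, for fixed $d\ge 3$, it is NP-hard to distinguish data interpolated with $N^{3/4+\delta}$ simplices from data that need $N^{1-\delta}$ convex pieces (Theorem 1). For triangulated fits, three is thus exactly the dimension at which logarithmic approximation fails, unless P = NP.
- Second, a polynomial gap persists for a positive tolerance and data in general position, which is the standing assumption of [PLP25] (Theorem 2).
- Third, we give an algorithm with a sublinear ratio for convex pieces in fixed dimension. Its ratio is logarithmic when pieces are arbitrary compact sets, as in Definition 1 of [PLP25] (Theorem 3). The hardness is therefore caused by the convexity of the pieces.

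The reduction covers the data by axis-parallel lines, which cannot cross because they carry different values. Repeating one pattern in a $T\times T\times T$ array turns one unavoidable crossing into $T^3$ crossings. This alone gives no gap, since the space between three interleaved families of rods can already need about $T^3$ convex cells, as in the example of [PY92]. We therefore replace each line by a ribbon of $T$ parallel lines. This multiplies the cost of the crossings by $T$, and leaves the cost of the empty space unchanged.

Section 2 gives the background. Section 3 treats the line selection problem, and Section 4 proves the main theorem. Section 5 covers general position, Section 6 gives the algorithm, and Section 7 concludes.

## 2 Background

Let $S=(x_i,z_i)_{i=1,\dots,N}$ be a rational data set. The $x_i\in\mathbb R^d$ are distinct and affinely span $\mathbb R^d$, and $D$ is their convex hull. The data are in *general position* if any $d+1$ of the $x_i$ are affinely independent. A function $f$ is an *$\varepsilon$-approximation* of $S$ if $|f(x_i)-z_i|\le\varepsilon$ for all $i$. We write $[T]=\{1,\dots,T\}$, and $e_j$ for the $j$-th unit vector. The dimension $d$ is always fixed.

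**Definition 1.** Minimizing over continuous $\varepsilon$-approximations $f$ of $S$, we define three counts. In each case, $f$ must be affine on every set that is counted.

- $K_{\rm aff}(S,\varepsilon)$ is the least number of compact sets with union $D$.
- $K_{\rm conv}(S,\varepsilon)$ is the least number of convex polytopes with disjoint interiors and union $D$.
- $K_{\rm tri}(S,\varepsilon)$ is the least number of $d$-simplices in a face-to-face triangulation of a convex polytope containing $D$.

We have $K_{\rm aff}\le K_{\rm conv}\le K_{\rm tri}$. Our lower bounds hold for the following weaker notion of fit.

**Definition 2.** A *convex $\varepsilon$-cover* of $S$ of size $K$ consists of convex sets $C_1,\dots,C_K$ whose union contains every $x_i$, together with an $\varepsilon$-approximation $f:\bigcup_k C_k\to\mathbb R$ that is affine on each $C_k$.

The sets may overlap and need not be closed. The function need not be continuous. The fits counted by $K_{\rm conv}$ and $K_{\rm tri}$ are convex $\varepsilon$-covers.

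**Fact 1** [Lov73]. It is NP-hard to decide whether the vertices of a 3-uniform hypergraph can be 2-colored with no monochromatic edge.

**Fact 2** [Joh74]. On a universe of $m$ elements, the greedy set cover algorithm uses at most $1+\ln m$ times the optimal number of sets.

## 3 Selecting disjoint lines

**Definition 3.** An instance of *line selection* consists of distinct points $p_1,\dots,p_n\in\{0,\dots,n-1\}^3$ and lists $L_u\subseteq\{1,2,3\}$ with $|L_u|\ge2$. A *solution* is a choice of $j_u\in L_u$ such that the lines $p_u+\mathbb Re_{j_u}$ are pairwise disjoint.

**Lemma 1.** Deciding whether line selection has a solution is NP-hard.

*Proof of Lemma 1.* Axis indices are read modulo 3. A plane has *type $j$* if the $j$-th coordinate is constant on it. Given a 3-uniform hypergraph with edges $E_1,\dots,E_m$, we create distinct planes, and points at their intersections, as follows.

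- For each vertex $w$, create planes $H_{w,1},\dots,H_{w,3m}$, where $H_{w,t}$ has type $t$. Set $H_{w,3m+1}=H_{w,1}$.
- For each $w$ and $t\in[3m]$, create a *copy point* on $H_{w,t}$, $H_{w,t+1}$ and a new private plane of type $t+2$. Its list is $\{t,t+1\}$.
- For each edge $E_r=\{w_1,w_2,w_3\}$, create an *edge point* on $H_{w_1,3r-2}$, $H_{w_2,3r-1}$ and $H_{w_3,3r}$. Its list is $\{1,2,3\}$.

Let $n$ be the number of points. There are at most $n$ planes of each type, so they can be given distinct coordinates in $\{0,\dots,n-1\}$. Any two points share at most one plane.

Give each plane a state. A plane of type $j$ admits only direction $j+1$ in state 0, and only direction $j+2$ in state 1. Consider a point whose planes have states $s_1,s_2,s_3$. Its line in direction $k$ lies in its planes of types $k+1$ and $k+2$. Both admit the line exactly when

$$s_{k+1}=1,\qquad s_{k+2}=0. \tag{1}$$

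A solution exists if and only if the states can be chosen so that every point satisfies (1) for some $k$ in its list. Indeed, disjoint lines in a common plane are parallel, so a solution gives such states. Conversely, choose an admitted line at each point. Two nonparallel lines that meet would lie in a common plane, which admits only one direction. Two parallel lines that meet would coincide, and their points would share two planes.

At a copy point, the state of the private plane is free. Direction $t$ can be used exactly when $H_{w,t+1}$ has state 1. Direction $t+1$ can be used exactly when $H_{w,t}$ has state 0. The constraint is therefore $s(H_{w,t})\le s(H_{w,t+1})$. Around the cycle, these constraints say that all $H_{w,t}$ have the same state, which we take as the color of $w$.

At an edge point, (1) holds for some $k$ exactly when the three states are not all equal. The lemma follows from Fact 1. ∎

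## 4 Inapproximability of the CPWL fitting problem

### 4.1 Building the data set

Fix an instance of line selection and an integer $T\ge2$. Let $m_{u,j}=1$ if $j\in L_u$, and $m_{u,j}=2$ otherwise. For each *class* $u\in[n]$, *block* $a\in[T]^3$ and *layer* $b\in[T]$, define

$$x(u,a,b)=p_u+na+\frac{b}{T+1}(1,1,1), \tag{2}$$

$$z(u,a,b)=2uT^6+b^2\,a_1^{m_{u,1}}a_2^{m_{u,2}}a_3^{m_{u,3}}. \tag{3}$$

This data set $S_T$ has $nT^4$ distinct points. The point $x(u,a,b)$ is interior to the unit cube $p_u+na+[0,1]^3$, which lies in $Q=[n,n(T+1)]^3$. Since $|L_u|\ge2$, the monomial in (3) has degree at most 6. Hence

$$2uT^6+1\le z(u,a,b)\le(2u+1)T^6. \tag{4}$$

### 4.2 Interpolating with few simplices

**Lemma 2.** Suppose that the instance has a solution. Then $S_T$ is interpolated by a continuous function that is affine on each tetrahedron of a triangulation of $Q$ with at most $24n^3T^3$ tetrahedra. Its Lipschitz constant is at most $(nT)^c$ for an absolute constant $c$.

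*Proof of Lemma 2.* Divide $Q$ into $(nT)^3$ unit cubes.

*Tubes.* Fix $u$ and the two entries of $a$ other than $a_{j_u}$. The corresponding cubes $p_u+na+[0,1]^3$ lie in one row of $nT$ unit cubes in direction $j_u$. We call this row a *tube*.

The lower corner of any cube in the tube, reduced modulo $n$, lies on $p_u+\mathbb Re_{j_u}$. The selected lines are disjoint, so tubes of different classes share no cube. Distinct tubes of one class are parallel and share no cube either. Thus each data point is interior to exactly one tube, which belongs to its class.

*Ribbons.* After translating and permuting the axes, a tube is $[0,nT]\times[0,1]^2$. Its data points of layer $b$ lie on the segment

$$\sigma_b=\Big\{\Big(s,\frac b{T+1},\frac b{T+1}\Big):\ \frac1{T+1}\le s\le nT-\frac1{T+1}\Big\}.$$

Because $m_{u,j_u}=1$, their values are given by an affine function $\ell_b$ on $\sigma_b$. The $T$ segments are disjoint and lie in the relative interior of the diagonal rectangle $R=\{(s,y,y)\}$ of the tube. This rectangle cuts the tube into two triangular prisms.

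*Triangulation.* Triangulate $R$ so that every $\sigma_b$ is an edge. Use as vertices the $2T$ endpoints of the segments and the $2(nT+1)$ integer points on the long sides of $R$. This is possible because noncrossing segments in a convex polygon extend to a triangulation without new vertices. Euler's formula gives $2nT+4T$ triangles.

Call the prisms, and the unit cubes outside all tubes, *cells*. The end squares of the tubes lie on the boundary of $Q$ and are already split by the rectangles. Split every other unit square on the boundary of a cell by one diagonal. Each cell is now a convex polytope with a triangulated boundary, and neighboring cells agree on their common boundary. Coning each boundary from the centroid of its cell gives a face-to-face triangulation of $Q$.

A cube outside the tubes contributes 12 tetrahedra. A prism contributes

$$4nT+2+(2nT+4T)\le12nT.$$

A tube has two prisms and $nT$ cubes, so the total is at most $24(nT)^3$.

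*Values.* Give the endpoints of each $\sigma_b$ their values under $\ell_b$, and give all other vertices the value 0. Extend affinely to each tetrahedron. The resulting function is continuous and equals $\ell_b$ on the edge $\sigma_b$, so it interpolates $S_T$.

All vertex coordinates are multiples of $1/(6(T+1))$ and are at most $2nT$. All vertex values have absolute value at most $4nT^6$. Cramer's rule bounds the gradients by a fixed polynomial in $nT$. ∎

### 4.3 Bounding the number of pieces from below

Fix a convex $\varepsilon$-cover of $S_T$, with $\varepsilon<1/2$, size $K$ and function $f$.

**Definition 4.** The point $x(u,a,b)$ is *inner* if, for some $j\in L_u$, we have $a\pm e_j\in[T]^3$ and one set of the cover contains both $x(u,a-e_j,b)$ and $x(u,a+e_j,b)$.

The next proof uses residue classes of lattice points in a convex set, a standard device in integer convexity (see [Doi73]).

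**Lemma 3.** At most $2592\,nK$ data points are not inner.

*Proof of Lemma 3.* Fix a set $C$ of the cover and a class $u$. Let

$$Y=\{(a,b)\in[T]^4:\ x(u,a,b)\in C\}.$$

The map (2) is affine in $(a,b)$. Hence $Y$ contains every integer point on a segment between two of its members.

Let $y\ne y'$ be members of $Y$ that are congruent modulo 6, and put $v=(y'-y)/6$. Then $y+tv\in Y$ for $t=0,\dots,6$. Consider the polynomial $g(t)=z(u,y+tv)$. All entries of $y$ are positive. So the degree $k$ of $g$ is the sum of the exponents in (3) over the coordinates where $v$ is nonzero, and its leading coefficient is a nonzero integer. In particular, $1\le k\le6$, and the $k$-th finite difference of $g$ at $0,\dots,k$ has absolute value at least $k!$.

On the other hand, $f(x(u,y+tv))$ is affine in $t$ and differs from $g(t)$ by at most $\varepsilon$ at these points. If $k\ge2$, this gives

$$k!\le2^k\varepsilon<2^{k-1},$$

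which is false. Hence $k=1$. The points $y$ and $y'$ therefore differ in exactly one coordinate, which is $a_j$ for some $j\in L_u$.

It follows that the members of $Y$ in one residue class lie on a single line in an allowed direction. Otherwise, two members differing from a third in different coordinates would differ from each other in two coordinates. By convexity, all members other than the two extreme ones are inner.

There are $6^4$ residue classes and $n$ classes. Thus $C$ contains at most $2\cdot6^4n=2592\,n$ points that are not inner. Summing over the cover proves the lemma. ∎

**Lemma 4.** If the instance has no solution, then $K\ge T^4/(2592\,n)$.

*Proof of Lemma 4.* Suppose that $K$ is smaller. By Lemma 3, fewer than $T^4$ points are not inner. So there is a pair $(a,b)$ for which all $n$ points $x(u,a,b)$ are inner. For each $u$, take a direction $j_u$ as in Definition 4, and let $I_u$ be the segment with endpoints $x(u,a\pm e_{j_u},b)$.

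The function $f$ is affine on $I_u$. By (4),

$$f(I_u)\subset\big(2uT^6,\ (2u+1)T^6+\tfrac12\big).$$

These intervals are disjoint for different $u$, so the segments $I_u$ are pairwise disjoint. After a common translation, they are the segments $p_u+[-n,n]e_{j_u}$. Each contains the part of its line that lies in $[0,n-1]^3$.

If two axis-parallel lines through points of $[0,n-1]^3$ meet, they meet within that cube. The full lines are therefore pairwise disjoint, and the instance has a solution. This is a contradiction. ∎

### 4.4 The approximation gap

**Theorem 1.** Fix $d\ge3$ and $0<\delta<1/8$. It is NP-hard to distinguish the following two cases for a data set $S$ of $N$ points in $\mathbb R^d$, not required to be in general position:

1. $K_{\rm tri}(S,0)\le N^{3/4+\delta}$.
2. Every convex $\varepsilon$-cover of $S$ with $\varepsilon<1/2$ has size at least $N^{1-\delta}$.

*Proof of Theorem 1.* For $d=3$, take $S=S_T$. For $d>3$, append $d-3$ zero coordinates. To make the data span $\mathbb R^d$, choose one data point $(x,z)$ and add the points $(x+e_k,z)$ for $k=4,\dots,d$.

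Suppose that the instance has a solution. Extend the function of Lemma 2 to $Q\times[-2,2]^{d-3}$, independently of the new coordinates. It interpolates $S$, and all data points are interior to its domain. Barycentric subdivision of the product cells gives

$$K_{\rm tri}(S,0)\le c_d\,n^3T^3, \tag{5}$$

where $c_d$ depends only on $d$.

Suppose that it has no solution. Restricting a convex $\varepsilon$-cover of $S$ to $\mathbb R^3\times\{0\}$ gives one of $S_T$. By Lemma 4, its size is at least

$$T^4/(2592\,n). \tag{6}$$

Take $T=n^r$ with $r$ a constant. Then $N=n^{4r+1}+d-3$, and the bounds (5) and (6) are $c_dn^{3r+3}$ and $n^{4r-1}/2592$. Since $n\ge2$, a large enough $r$ gives the two cases. The construction takes polynomial time, so Lemma 1 completes the proof. ∎

**Corollary 1.** Fix $d\ge3$, $\delta>0$ and a rational $\varepsilon\ge0$. Unless P = NP, no polynomial-time algorithm does any of the following on all data sets:

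1. Approximate $K_{\rm conv}(S,\varepsilon)$ or $K_{\rm tri}(S,\varepsilon)$ within a factor $N^{1/4-\delta}$.
2. Return a convex $\varepsilon$-cover of size at most $\max(N^{1/4-\delta}K,\ K^{4/3-\delta})$, where $K=K_{\rm tri}(S,0)$.
3. Given $K$, return a fit with at most $N^{1/4-\delta}K$ convex pieces whose error is within a finite factor of the least error achievable with $K$ convex pieces. The error may be the maximum or the average error.

*Proof of Corollary 1.* Multiply all values $z_i$ by $2\varepsilon+1$. Tolerance $\varepsilon$ for the new data is tolerance $\varepsilon/(2\varepsilon+1)<1/2$ for the old data. The first two statements now follow from Theorem 1 with a smaller $\delta$.

For the third, take $K$ to be the bound in (5). If the instance has a solution, the least error is zero. The algorithm must then return an interpolant with fewer pieces than (6). If the instance has no solution, no such interpolant exists. ∎

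**Remark 1.** After the $x_i$ are multiplied by $T+1$, all entries of $S_T$ are integers bounded by a polynomial in $N$. The hardness does not depend on high numerical precision.

## 5 Data in general position

The data in Section 4 contain many collinear points, and perturbing them could destroy the crossings used in Lemma 4. We instead replace each point by a small cluster.

Given $S$ and $h>0$, let $q=2dN^2+1$ and $G=h[q]^d$. A *clustering* of $S$ is a data set

$$S'=\big(x_i+g+\xi_{i,g},\ z_i\big)_{i\in[N],\,g\in G},\qquad \|\xi_{i,g}\|_\infty<h/d.$$

**Lemma 5.** If $S'$ has a convex $\varepsilon$-cover of size $K\le N$, then so does $S$.

*Proof of Lemma 5.* For a set $C$ of the cover and an index $i$, let

$$G_{C,i}=\{g\in G:\ x_i+g+\xi_{i,g}\in C\}.$$

Call a member of $G_{C,i}$ *extreme* if it is the first or last member on some axis-parallel line. Each $G_{C,i}$ has at most $2dq^{d-1}$ extreme members. Since $KN\cdot2dq^{d-1}<q^d$, some $g\in G$ is extreme in none of these sets.

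Fix $i$, and choose $C$ with $g\in G_{C,i}$. On each axis-parallel line through $g$, the set $G_{C,i}$ has members on both sides of $g$. Take any $w\ne0$, and choose $j$ with $|w_j|=\|w\|_\infty$. There is $g'=g+te_j\in G_{C,i}$ with $tw_j\ge h\|w\|_\infty$. Then

$$w\cdot(g'+\xi_{i,g'}-g)\ \ge\ \|w\|_\infty\big(h-d\|\xi_{i,g'}\|_\infty\big)>0.$$

So no hyperplane separates $x_i+g$ from the points of cluster $i$ that lie in $C$, and $x_i+g$ belongs to their convex hull. Consequently, $x_i+g\in C$ and $|f(x_i+g)-z_i|\le\varepsilon$.

The vector $g$ is the same for every $i$. Translating the cover by $-g$ proves the lemma. ∎

**Theorem 2.** Fix $d\ge3$, $\delta>0$ and a rational $\varepsilon>0$. On data sets of $N$ points in general position, it is NP-hard to approximate $K_{\rm conv}(S,\varepsilon)$ or $K_{\rm tri}(S,\varepsilon)$ within $N^{1/(8d+4)-\delta}$. Unless P = NP, no polynomial-time algorithm returns a convex $\varepsilon$-cover of size at most $K_{\rm tri}(S,\varepsilon)^{4/3-\delta}$ on all such data sets.

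*Proof of Theorem 2.* By scaling the values, assume $\varepsilon=1/4$. Start from the data set $S$ in the proof of Theorem 1. Choose a rational $h$ of polynomial bit length so small that the clusters are disjoint, lie in $Q\times[-2,2]^{d-3}$, and lie within distance $(nT)^{-c}/4$ of their original points.

Choose the perturbations one at a time, in the form $(\tau,\tau^2,\dots,\tau^d)$. Each new point must avoid the affine hulls of all sets of at most $d$ earlier points. Each hull excludes at most $d$ values of $\tau$. Testing polynomially many small rational values therefore produces a clustering $S'$ in general position.

If the line selection instance has a solution, the function from Lemma 2 is a $1/4$-approximation of $S'$, by its Lipschitz bound. So $K_{\rm tri}(S',1/4)$ is at most the bound in (5). Otherwise, Lemma 5 shows that every convex $1/4$-cover of $S'$ has size at least (6).

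The set $S'$ has $O((nT^4)^{2d+1})$ points. Taking $T=n^r$ with $r$ large gives both statements. ∎

## 6 An approximation algorithm

We now show that, in fixed dimension, the exponent for $K_{\rm conv}$ stays below 1. The algorithm combines the max–min representation of CPWL functions [Ovc02] with set cover, which Mitchell and Suri [MS95] used for convex polyhedral approximation.

The candidates come from the set $A^*_\varepsilon(S)$ that [PLP25] use to compute big-M values. It consists of the affine functions that take values $z_i\pm\varepsilon$ at $d+1$ affinely independent data points. It has $O(N^{d+1})$ members.

**Definition 5.** An affine function $g$ *serves* the pair $(i,j)\in[N]^2$ if $g(x_i)\ge z_i-\varepsilon$ and $g(x_j)\le z_j+\varepsilon$.

**Lemma 6.** All pairs can be served by at most $K_{\rm aff}(S,\varepsilon)$ members of $A^*_\varepsilon(S)$.

*Proof of Lemma 6.* Let $f$ be a fit attaining $K_{\rm aff}$. For any $x,y\in D$, one of its affine functions $g$ satisfies $g(x)\ge f(x)$ and $g(y)\le f(y)$. This is the classical step in [Ovc02], and we recall the argument.

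The case $x=y$ is immediate. Otherwise, restrict $f$ to the segment from $x$ to $y$ and subtract its chord. The result has finitely many linear pieces and vanishes at both ends. If its first piece has nonpositive slope, take that piece. If not, take the piece along which it first returns to zero.

Thus the affine functions of $f$ serve all pairs. For one such $g$, collect all inequalities $g(x_i)\ge z_i-\varepsilon$ and $g(x_i)\le z_i+\varepsilon$ that it satisfies. They define a nonempty polyhedron in coefficient space. Every $i$ contributes an inequality and the $x_i$ affinely span $\mathbb R^d$, so this polyhedron contains no line and has a vertex. The vertex belongs to $A^*_\varepsilon(S)$ and serves every pair that $g$ serves. ∎

**Theorem 3.** Fix $d\ge1$. Given $S$ and a rational $\varepsilon\ge0$, one can compute in polynomial time:

1. a CPWL $\varepsilon$-approximation with at most $(1+2\ln N)\,K_{\rm aff}(S,\varepsilon)$ distinct affine functions;
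2. a CPWL $\varepsilon$-approximation with $O(N^{d/(d+1)}\log N)\cdot K_{\rm conv}(S,\varepsilon)$ convex pieces.

*Proof of Theorem 3.* By Lemma 6 and Fact 2, the greedy algorithm finds $P\le(1+2\ln N)K_{\rm aff}$ functions that serve all pairs. Let $g_{ij}$ be one that serves $(i,j)$, and put

$$f=\max_i\min_j g_{ij}.$$

For every $k$,

$$z_k-\varepsilon\le\min_jg_{kj}(x_k)\le f(x_k)\le\max_ig_{ik}(x_k)\le z_k+\varepsilon.$$

This proves the first statement.

For each selected $g$, cut $D$ by the hyperplanes $\{g=g'\}$, where $g'$ ranges over the other selected functions. This gives $O(P^d)$ full-dimensional cells. In the interior of a cell, every $g'-g$ has a constant nonzero sign, so $f=g$ holds either everywhere or nowhere there. Keep the cells where it holds. Over all $g$, the kept cells cover $D$ and have disjoint interiors. Writing $K=K_{\rm conv}$, we obtain $O((K\log N)^{d+1})$ convex pieces.

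There is also an interpolant with $N-1$ convex pieces. Choose a linear form with distinct values on the $x_i$, and interpolate in that single variable. Return the smaller of the two fits.

If $K\ge N^{1/(d+1)}/\log N$, the second fit has the required ratio. Otherwise, the first has ratio $O(K^d\log^{d+1}N)=O(N^{d/(d+1)}\log N)$. ∎

**Table 1.** Approximation ratios in fixed dimension.

| Quantity minimized | Achievable in polynomial time | NP-hard for $d\ge3$ |
|---|---|---|
| Compact pieces, $K_{\rm aff}$ | $1+2\ln N$ | not studied here |
| Convex pieces, $K_{\rm conv}$ | $O(N^{d/(d+1)}\log N)$ | $N^{1/4-\delta}$ |
| Simplices, $K_{\rm tri}$ | $O(\log N)$ for $d=2$ [AS98] | $N^{1/4-\delta}$ |

For data in general position and $\varepsilon>0$, the exponent $1/4$ is replaced by $1/(8d+4)$.

## 7 Conclusions

Unless P = NP, every polynomial-time fitting method in three or more variables exceeds the minimal number of convex pieces by a polynomial factor on some data sets. The same holds for simplicial meshes, and for data in general position with a positive tolerance. The logarithmic guarantee known in the plane therefore has no analogue for these counts in higher dimensions. It does extend to the number of distinct affine functions.

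Two questions remain open. The best approximation exponent for $K_{\rm conv}$ is only located between $1/4$ and $d/(d+1)$. Also, our results do not determine the approximability of the number $P^++P^-$ of terms in a DC representation, because the interpolant of Lemma 2 need not have a small one.
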